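# Fibonacci Search with Uncalibrated Probes

Claude

*Autonomous unpublished manuscript*

**Abstract**

With $k$ simultaneous probes per round, the interval containing the minimizer of a convex function can be shrunk by a factor of about $2/k$ per round. This assumes that all probes report on one scale. We determine what is possible when the probes are made by several sensors, each reporting through its own unknown increasing response curve.

For every schedule of probes fixed in advance, we find the exact minimax length of the final interval for deterministic search. With $k$ sensors making one probe each per round, it is $1/L_n$ after $n$ rounds, where $L_0=L_1=1$ and $L_n=L_{n-1}+kL_{n-2}$. The optimal shrinking factor is therefore $2/(1+\sqrt{4k+1})$, about $1/\sqrt k$. The lower bound holds even when the response curves are polynomials arbitrarily close to the identity. When each sensor makes the same number of probes in every round and arbitrary response curves are allowed, randomization improves the shrinking factor by at most an absolute constant factor.

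**Keywords:** *Fibonacci search, convex function, parallel search, calibration, lower bound*

## 1 Introduction

A function on an interval is *strictly unimodal* if it strictly decreases up to a point $x^*$ and strictly increases after it. Every convex function with a unique minimizer is of this kind. Given such a convex function $f$ on $[0,1]$, we wish to confine $x^*$ to a short interval in $n$ rounds of evaluations.

Kiefer [6] proved that Fibonacci search is optimal for unimodal functions with one probe per round. Witzgall [11] observed that convexity does not improve its worst case. Lin and Tsai [8] considered $k$ probes per round on a convex function. They obtained the shrinking factor $1/(k/2+1)$ for even $k$, and a factor of similar size for odd $k$. For unimodal functions, the exact optimum with $k$ probes had been found by Avriel and Wilde [1] and by Karp and Miranker [5]. Beamer and Wilde [3] and Hong (see [4]) allowed the number of probes to vary from round to round. Delayed readings were studied in [2].

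All of this work lets any reading be compared with any other. Simultaneous probes, however, often come from different instruments. In the focusing problem [7] mentioned in [8], for instance, two cameras may rank all lens settings alike and still report sharpness on different scales. We ask how far the results of [8] extend without a common scale. To our knowledge, this question has not been treated before.

There are $q$ *sensors*. An *instance* consists of a convex function $f$ on $[0,1]$ with a unique minimizer $x^*$, and strictly increasing *response curves* $h_1,\dots,h_q$. All of these are unknown. When sensor $i$ probes $x$, it returns the exact real number
$$f_i(x)=h_i(f(x)).$$
The probes of a round are chosen together and may depend on all earlier readings of all sensors.

We call the round played when $t$ rounds remain *stage $t$*, so stage $n$ comes first and stage $1$ last. A *schedule*, known in advance, gives sensor $i$ a number $k_{i,t}\ge0$ of probes at stage $t$. A deterministic strategy must finally output a closed interval containing $x^*$. Let $\Delta_n$ be the infimum, over such strategies, of the worst-case length of the output.

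We begin with three observations. The first is the usual elimination rule and is immediate from strict unimodality.

**Observation 1** *Let $x<y$. If $f_i(x)\le f_i(y)$, then $x^*\le y$. Otherwise $x^*\ge x$.*

The second shows that nothing more can be deduced in the worst case, however small the miscalibration. Call an interval *clear* if each sensor has so far probed at most one point of it. For $0<\eta<1$, call a polynomial $h$ *$\eta$-mild* if, on $[0,1]$, we have $h''>0$, and $h(v)-v$ and all its derivatives are less than $\eta$ in absolute value. Such an $h$ is increasing and convex on $[0,1]$.

**Observation 2** *Suppose that an adversary, after seeing the probes of each round, names a closed interval that is clear (counting these probes) and lies inside the interval it named before. Then it can answer round by round so that the following holds at the end. Every point of its last interval is the minimizer of some instance that agrees with all the answers, has $0\le f<1$, and has $\eta$-mild response curves.*

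**Proof.** Let $P_i$ be the set of points probed so far by sensor $i$, and let $K$ be the current interval. The adversary keeps functions $f,h_1,\dots,h_q$ such that:

1. $f$ is convex and piecewise linear, $0\le f<1$, and the zero set of $f$ is $K$;
2. $f$ is injective on each $P_i$;
3. each $h_i$ is $\eta$-mild, and $h_i(f(x))$ is the answer given for each $x\in P_i$.

Initially $K=[0,1]$, $f=0$ and $h_i(v)=v+\eta v^2/4$.

Suppose that a round enlarges $P_i$ to $\tilde P_i$, and the adversary names $[u,v]\subseteq K$. For $\delta_1,\delta_2>0$, put
$$\tilde f(x)=f(x)+\delta_1(u-x)_++\delta_2(x-v)_+ .$$
For small $\delta_1,\delta_2$, this satisfies condition 1 with zero set $[u,v]$. Two distinct points $x,y\in\tilde P_i$ do not both lie in $[u,v]$. Hence the vectors $((u-x)_+,(x-v)_+)$ and $((u-y)_+,(y-v)_+)$ differ, and $\tilde f(x)=\tilde f(y)$ holds only on a line in the $(\delta_1,\delta_2)$-plane. Avoiding finitely many lines gives condition 2.

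Let $p_i$ be the interpolating polynomial of degree less than $|P_i|$ with
$$p_i(\tilde f(x))=h_i(f(x))-h_i(\tilde f(x))\qquad(x\in P_i),$$
and let $p_i=0$ if $P_i$ is empty. As $\delta_1,\delta_2\to0$, the nodes tend to distinct numbers by condition 2 for $f$, and the prescribed values tend to $0$. So the coefficients of $p_i$ tend to $0$. For small enough $\delta_1,\delta_2$, the polynomial $\tilde h_i=h_i+p_i$ is therefore $\eta$-mild, and $\tilde h_i\circ\tilde f$ reproduces the old answers. The adversary answers the new probes with $\tilde h_i\circ\tilde f$.

Finally, given a point $z$ of the last interval, apply the same step with no new probes and $u=v=z$. □

We next define the numbers that govern the search. Put $L_0=1$ and $a_{i,0}=0$. For $t\ge1$ let
$$w_{i,t}(c)=\lfloor c/2\rfloor L_{t-1}+\lceil c/2\rceil a_{i,t-1},$$
and set
$$L_t=L_{t-1}+\sum_{i=1}^q w_{i,t}(k_{i,t}),\qquad
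a_{i,t}=\begin{cases}L_{t-1}&\text{if }k_{i,t}\text{ is odd},\\ a_{i,t-1}&\text{if }k_{i,t}\text{ is even.}\end{cases}\tag{1}$$
The number $a_{i,t}$ measures the worth of one earlier reading of sensor $i$ when $t$ stages remain. By induction, $0\le a_{i,t}\le L_t$. Also $a_{i,t}=w_{i,t}(k_{i,t}+1)-w_{i,t}(k_{i,t})$. Given a set $S$ of sensors, put $c_i=k_{i,t}+1$ for $i\in S$ and $c_i=k_{i,t}$ otherwise. Then
$$L_{t-1}+\sum_{i=1}^q w_{i,t}(c_i)=L_t+\sum_{i\in S}a_{i,t}.\tag{2}$$

When $t$ stages remain, give a clear interval $K$ the *weight* $W_t(K)=L_t+\sum_{i\in S}a_{i,t}$, where $S$ is the set of sensors that have by then probed a point of $K$. The next statement plays the role of the principle of balance in [8].

**Observation 3 (Weighted balance)** *Let $K$ be a closed interval of positive length that is clear just before stage $t$, and let $0<\beta<1$. Whatever probes are made at stage $t$, some closed interval $K'\subseteq K$ is clear afterwards and satisfies*
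$$\frac{|K'|}{W_{t-1}(K')}\ge\beta\,\frac{|K|}{W_t(K)}.$$

**Proof.** Let $S$ be the set of sensors with a probe in $K=[u_0,v]$ before the stage, and define $c_i$ as in (2). After the stage, sensor $i$ has probed at most $c_i$ points of $K$.

We cut $K$ from left to right. As long as $(u_{j-1},v)$ is not clear, let $u_j$ be the least number for which $(u_{j-1},u_j]$ is not clear. Some sensor has probed both $u_j$ and a point of $(u_{j-1},u_j)$. Charge the cut to one such sensor. The cuts divide $K$ into clear open intervals of total length $|K|$.

Suppose that $b_i$ cuts are charged to sensor $i$. Each uses two of its points, and no point is used twice, so $b_i\le\lfloor c_i/2\rfloor$. At most $c_i-b_i$ of its points lie inside the open pieces. The total weight of the pieces is thus at most
$$L_{t-1}+\sum_i\bigl(b_iL_{t-1}+(c_i-b_i)a_{i,t-1}\bigr)\le L_{t-1}+\sum_i w_{i,t}(c_i)=W_t(K).$$
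Here we used $a_{i,t-1}\le L_{t-1}$ and (2). Some piece therefore has ratio of length to weight at least $|K|/W_t(K)$. Let $K'$ be a closed subinterval of this piece with $\beta$ times its length. Passing to a subinterval does not increase the weight. □

## 2 Main Results

We first show that the bound given by these observations is exact for every schedule. For one sensor, the construction below uses the alternating long and short segments of classical block search [1, 4, 5].

**Theorem 1 (Uncalibrated Fibonacci search)** *For every schedule, $\Delta_n=1/L_n$, where $L_n$ is given by (1).*

*For each $0<\eta<1$, the lower bound remains true if only instances with $0\le f<1$ and $\eta$-mild response curves are allowed. The upper bound uses only comparisons between readings of the same sensor, and holds for all strictly unimodal $f_1,\dots,f_q$ with a common minimizer.*

**Proof.** *Lower bound.* The interval $[0,1]$ initially has weight $L_n$, and every clear interval has weight $1$ at the end. Using Observation 3 at each stage, the adversary finishes with an interval of length at least $\beta^n/L_n$. By Observation 2, the output must contain this interval. Now let $\beta\to1$.

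*Upper bound.* Fix $0<\varepsilon\le1$. For the rest of this proof, start (1) from $L_0=1$ and $a_{i,0}=\varepsilon$. This does not decrease $L_n$. Identity (2) still holds, and now $0<a_{i,t}\le L_t$.

Let $i_1\cdots i_m$ be a word whose letters are sensors. A *$t$-layout* of this word is an interval of length $L_t+\sum_j a_{i_j,t}$, with interior marks $p_1<\dots<p_m$, that has the following property. If $x^*$ lies in the interval and sensor $i_j$ has been read at $p_j$ for each $j$, then stages $t,\dots,1$ suffice to confine $x^*$ to length at most $1+q\varepsilon$, probing only in the interval. Translates of a layout are layouts, and a mirror image is a layout of the reversed word.

The *first gap* runs from the left end to $p_1$, and the *last gap* from $p_m$ to the right end. A layout is *standard* if

- its first gap has length $a_{i_1,t}$ when $m\ge1$, and
- its last gap has length $a_{i_m,t}$ when $m\ge2$.

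Thus a standard layout of the one-letter word $i$ has gaps $a_{i,t},L_t$, and its mirror image has gaps $L_t,a_{i,t}$.

We claim that *every word with distinct letters has a standard $t$-layout.* The case of the empty word and $t=n$ gives $\Delta_n\le(1+q\varepsilon)/L_n$ after rescaling. The theorem then follows by letting $\varepsilon\to0$.

For $t=0$, the length is $1+m\varepsilon\le1+q\varepsilon$, so any marks with the required end gaps will do. Assume the claim for $t-1$, and write $L=L_{t-1}$ and $a_i=a_{i,t-1}$.

*Step 1: the first letter may be doubled.* Let $\tau$ have distinct letters and begin with $i$. We show that $i\tau$ also has a standard $(t-1)$-layout.

Take a standard $(t-1)$-layout $[0,T]$ of $\tau$, mirrored if $\tau$ has only one letter. Its last gap is the one required for $i\tau$. Its first mark $p$ equals $a_i$ or $L$, so $p\le L\le T$. Extend the interval to $[-a_i,T]$ and mark $0$ for sensor $i$. The length and the first gap are now as required.

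If $f_i(0)>f_i(p)$, then $x^*\in[0,T]$, and we use the layout of $\tau$. Otherwise $x^*\in[-a_i,p]\subseteq[-a_i,L]$. This last interval, with the mark $0$, is the standard layout of $i$.

*Step 2: forming pairs.* Let $\sigma=i_1\cdots i_m$ have distinct letters, let $S$ be its set of letters, and define $c_i$ as in (2). Order the sensors with $c_i>0$ so that $\sigma$ is a subsequence, $i_1$ is first if $m\ge1$, and $i_m$ is last if $m\ge2$. In this order, write a run of $c_i$ copies of each $i$. Call the resulting word $\omega$.

In each run, form $\lfloor c_i/2\rfloor$ disjoint pairs of adjacent letters. In a run of odd length, leave the last letter unpaired, unless it is the first run of $\omega$. In that case leave the first letter unpaired.

Cut $\omega$ between the two letters of every pair. This gives pieces $\tau_0,\dots,\tau_b$, where $b=\sum_i\lfloor c_i/2\rfloor$. For example, runs of lengths $2,1,3,2$ give
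$$1\;\big|\;1\,2\,3\;\big|\;3\,3\,4\;\big|\;4 .$$
The letters of a piece are distinct, except that its first two letters may be equal. By the induction hypothesis and Step 1, each $\tau_j$ has a standard $(t-1)$-layout $I_j$. If $b\ge1$ and $\tau_0$ has one letter, replace $I_0$ by its mirror image.

*Step 3: overlapping the layouts.* The pieces $\tau_1,\dots,\tau_{b-1}$ have at least two letters each, because the pairs are disjoint. So if the $j$-th pair belongs to sensor $i$, then the last gap of $I_{j-1}$ and the first gap of $I_j$ both have length $a_i$.

Translate the layouts so that these two gaps coincide, and call the common gap $[x_j,y_j]$. Then $x_j$ is the last mark of $I_{j-1}$ and $y_j$ is the first mark of $I_j$. Both belong to sensor $i$. The union $I$ of the layouts is an interval whose marks spell $\omega$. By (2), its length is
$$(b+1)L+\sum_i c_ia_i-\sum_i\lfloor c_i/2\rfloor a_i=L+\sum_iw_{i,t}(c_i)=L_t+\sum_{i\in S}a_{i,t}.$$

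For each $i\in S$, declare one of its marks *old*. Choose the first mark of $I$ for $i_1$, and the last mark of $I$ for $i_m$ if $m\ge2$. The old marks spell $\sigma$. Each sensor $i$ has exactly $k_{i,t}$ marks that are not old, and it probes them at stage $t$.

Let $x_0$ and $y_{b+1}$ be the ends of $I$. Let $j$ be the first index for which the reading at $x_j$ is at most the reading at $y_j$, with $j=b+1$ if there is none. Observation 1 gives $x^*\in[x_{j-1},y_j]=I_{j-1}$. All marks of $I_{j-1}$ have been read, so the remaining stages suffice. Hence $I$ with its old marks is a $t$-layout of $\sigma$.

*Step 4: the end gaps.* Let $m\ge1$ and $i=i_1$.

- If $k_{i,t}$ is odd, then $c_i$ is even. So $\tau_0$ is the single letter $i$, and $I_0$ was mirrored. The first gap has length $L=a_{i,t}$.
- If $k_{i,t}$ is even, then the first letter of $\omega$ is unpaired. So $b=0$ or $\tau_0$ has at least two letters, and $I_0$ was not mirrored. The first gap has length $a_i=a_{i,t}$.

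Now let $m\ge2$ and $i=i_m$, so the run of $i$ is not the first run.

- If $k_{i,t}$ is odd, then $\tau_b$ is the single letter $i$. The last gap has length $L=a_{i,t}$.
- If $k_{i,t}$ is even, then the last letter of $\omega$ is unpaired, so $\tau_b$ has at least two letters. The last gap has length $a_i=a_{i,t}$.

The layout is standard, which proves the claim. □

From now on, sensor $i$ makes the same number $k_i\ge1$ of probes in every round, and $k=\sum_ik_i$. The optimal deterministic *shrinking factor* is $\rho=\lim_{n\to\infty}\Delta_n^{1/n}$.

**Theorem 2 (Shrinking factor)** *Let*
$$A=1+\sum_i\lfloor k_i/2\rfloor,\qquad B=\sum_{i:\ k_i\text{ odd}}\frac{k_i+1}{2}.$$
*Then $L_n=AL_{n-1}+BL_{n-2}$ for $n\ge1$, with $L_{-1}=0$ and $L_0=1$, and*
$$\rho=\frac{2}{A+\sqrt{A^2+4B}}.$$
*In particular, for $k$ sensors with one probe each, $L_n=L_{n-1}+kL_{n-2}$ and $\rho=2/(1+\sqrt{4k+1})$.*

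**Proof.** By (1), $a_{i,t}=0$ for even $k_i$, and $a_{i,t}=L_{t-1}$ for odd $k_i$. Substituting in (1) gives the recurrence. Let $\lambda$ be the positive root of $\lambda^2=A\lambda+B$. Since $1\le A\le\lambda$, induction gives $\lambda^{n-1}\le L_n\le\lambda^n$ for $n\ge0$. Hence $\rho=1/\lambda$. □

The adversary of Observation 2 chooses the instance after seeing the probes, so it says nothing about randomized strategies. For those we draw the instance in advance. Hiding the minimizer in random nested intervals, and bounding how many of them a round can reveal, is a standard method; see [10] for parallel lower bounds in convex optimization and [9] for a recent argument on the line. The additional point here is that the newest reading of a one-probe sensor is almost useless until that sensor probes again. Randomized strategies are assumed measurable, and they may err.

**Theorem 3 (Randomized search)** *Let $k_1,\dots,k_q$ and $\rho$ be as in Theorem 2, and let $0<\eta<1$ and $\delta>0$. For every randomized $n$-round strategy whose output has length at most $\delta$, there is an instance on which the output contains $x^*$ with probability at most*
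$$12\sqrt{\delta\,(121/\rho)^n}.$$
*If every $k_i=1$, then $121/\rho$ can be replaced by $8\sqrt k$. In this instance every $f_i$ is convex, $h_i(0)=0$, and all difference quotients of $h_i$ lie in $[1,1+\eta]$.*

**Proof.** The bound is trivial for $\delta>1/4$. Otherwise choose an integer $H\ge1$ with $2^{-H-2}<\delta\le2^{-H-1}$, and choose $\theta<1/2$ with $\theta^H=2^{-H-1}$. Put $\gamma=1/4-\theta/2$. Fix $\mu>0$ so small that $\mu\le\gamma\theta/2$ and $(1+4\mu/\eta)^k\le2$.

*Step 1: a random instance.* Let $J_0=[0,1]$. For $j\ge1$, a fair bit $\xi_j$ selects one half of $J_{j-1}$. Let $J_j$ be the closed interval of length $\theta^j$ with the same midpoint as that half. The $2^j$ possible positions of $J_j$ are disjoint. Let $x^*$ be the common point of all the $J_j$.

Let $\psi_j$ be the continuous function that equals $1$ on $J_j$, vanishes outside the interior of $J_{j-1}$, and is linear on the two intervals in between. Take variables $U_{i,j}$ uniform on $[1,1+\eta]$, with all bits and variables independent. Put
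$$f=-\sum_{j\ge1}\mu^j\psi_j,\qquad f_i=-\sum_{j\ge1}U_{i,j}\,\mu^j\psi_j .$$
On $J_{j-1}\setminus J_j$ we have $\psi_l=1$ for $l<j$ and $\psi_l=0$ for $l>j$. Hence $f_i=h_i\circ f$, where $h_i$ is continuous, $h_i(0)=0$, and $h_i$ has slope $U_{i,j}$ on $f(J_{j-1}\setminus J_j)$.

The two components of $J_{j-1}\setminus J_j$ have lengths between $\gamma\theta^{j-1}$ and $\theta^{j-1}$. On them, the absolute slopes of $f$ and $f_i$ lie between $\mu^j/\theta^{j-1}$ and $2\mu^j/(\gamma\theta^{j-1})$. Since $\mu\le\gamma\theta/2$, the absolute slopes do not increase as we approach $x^*$. So these continuous functions are convex, with unique minimizer $x^*$.

By averaging, it suffices to bound the success probability of a deterministic strategy on this random instance.

*Step 2: stopping times.* Number the rounds $1,\dots,n$ in the order they are played. Call a sensor *single* if $k_i=1$, and let $s$ be the number of single sensors. Then $s\le B$, and the other sensors together make at most $3A$ probes per round.

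Put $T_0=0$. For $1\le t\le n$, let $T_t$ be the least $j\ge0$ such that $J_j$ contains no probe of the rounds before $t$, and no round-$t$ probe of a sensor that is not single.

Let $\mathcal F_j$ be the $\sigma$-field generated by the $\xi_l$ and $U_{i,l}$ with $l\le j$. Outside $J_j$, the function $f_i$ agrees with its series truncated after $j$ terms, which is $\mathcal F_j$-measurable. The run on the truncated functions therefore makes the same probes as the true run, up to and including the first round with a probe in $J_j$.

It follows that $T_t$ is a stopping time. Moreover, $\mathcal F_{T_t}$ determines all probe positions in rounds $1,\dots,t$. It also determines all their readings, except possibly the round-$t$ readings of single sensors. The induction in Step 4 shows that each $T_t$ is almost surely finite.

*Step 3: the remaining readings reveal little.* Suppose that $T=T_t$ is almost surely finite, and let $X$ be a point computed from the readings of rounds $1,\dots,t$. We claim that
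$$\Pr[X\in J_{T+j}\mid\mathcal F_T]\le4\cdot2^{-j}\qquad(j\ge0).\tag{3}$$
This is clear for $t=0$ or $j=0$. Otherwise, condition on $\mathcal F_T$ and $\xi_{T+1}$. The remaining bits and variables keep their independent distributions.

For a single sensor $i$ with round-$t$ probe $z_i$, put
$$V_i=U_{i,T+1}+E_i,\qquad E_i=\sum_{l>T+1}U_{i,l}\,\mu^{l-T-1}\psi_l(z_i).$$
Then $0\le E_i\le4\mu$. Also $E_i\neq0$ only if $\psi_{T+1}(z_i)=1$. Hence
$$f_i(z_i)=-\sum_{l\le T}U_{i,l}\,\mu^l\psi_l(z_i)-\mu^{T+1}\psi_{T+1}(z_i)\,V_i .$$
Under our conditioning, $X$ is thus a function of the vector $V=(V_i)$.

Given all bits and variables of index greater than $T+1$, the vector $V$ is uniform on a cube of side $\eta$ inside the fixed cube $[1,1+\eta+4\mu]^s$. Its density is at most $(1+4\mu/\eta)^s\le2$ times the uniform density on the fixed cube. So the probability of $X\in J_{T+j}$ is at most twice what it would be if $V$ were uniform on the fixed cube and independent of the later bits. In that case it would be at most $2^{-(j-1)}$, because $J_{T+j}$ has $2^{j-1}$ disjoint and equally likely positions. This proves (3).

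Now take at most $N$ such points, where $N\ge1$. Let $D$ be the least $j\ge0$ for which $J_{T+j}$ contains none of them. By (3) and a union bound, $\Pr[2^D>y\mid\mathcal F_T]\le8N/y$ for all $y>0$. Therefore
$$\mathbb E\bigl[2^{D/2}\mid\mathcal F_T\bigr]\le\int_0^\infty\min(1,8N/v^2)\,dv=\sqrt{32N}.\tag{4}$$

*Step 4: a Fibonacci-type inequality.* Put $M_t=\mathbb E\,2^{T_t/2}$ and $\lambda=1/\rho$. Apply (4) at $T_t$ to the round-$(t+1)$ probes of the sensors that are not single, giving a variable $D$. Apply it at $T_{t-1}$ to the round-$t$ probes of the single sensors, giving a variable $D'$. Then $T_{t+1}\le\max(T_t+D,\;T_{t-1}+D')$, so
$$M_{t+1}\le\sqrt{96A}\,M_t+\sqrt{32s}\,M_{t-1}.$$
The second term is absent if $t=0$ or $s=0$. We have $M_0=1$, $A\le\lambda$, $s\le B\le\lambda^2$, and $11\sqrt{96}+\sqrt{32}<121$. Induction gives $M_t\le(121\lambda)^{t/2}$.

If all sensors are single, then $T_0=T_1=0$. Applying (4) at $T_t$ to the at most $2k$ probes of rounds $t$ and $t+1$ gives $M_{t+2}\le8\sqrt k\,M_t$. In this case $M_t\le(8\sqrt k)^{t/2}$.

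Finally, apply (4) at $T_n$ to the two endpoints of the output. If the output contains $x^*$, then one of its endpoints lies in $J_H$, since $\delta\le|J_H|$. This forces $T_n+D\ge H+1$. By Markov's inequality, the probability of this event is at most
$$2^{-(H+1)/2}\cdot8M_n\le8\sqrt{2\delta}\,M_n\le12\sqrt\delta\,M_n .$$
Both bounds follow. □

## 3 Conclusion and remarks

We have found the exact deterministic optimum for every schedule of probes among uncalibrated sensors. Figure 1 compares two cases of Theorem 2 with the factors in [8].

| $k$ | 1 | 2 | 3 | 4 | 5 | 6 | 7 | 8 |
|---|---|---|---|---|---|---|---|---|
| Lin and Tsai [8] | 0.618 | 0.5 | 0.382 | 0.333 | 0.281 | 0.25 | 0.219 | 0.2 |
| Optimum, one sensor | 0.618 | 0.5 | 0.366 | 0.333 | 0.264 | 0.25 | 0.207 | 0.2 |
| Optimum, $k$ sensors | 0.618 | 0.5 | 0.434 | 0.390 | 0.358 | 0.333 | 0.313 | 0.297 |

Figure 1: Deterministic shrinking factors with $k$ probes per round.

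With one sensor, the hard function $h_1\circ f$ of Observation 2 is itself convex. Theorem 1 therefore covers exact evaluation of a convex function, the setting of [8]. Their factor for even $k$ is optimal among deterministic strategies. For $k=2r-1$, the optimum is $2/(r+\sqrt{r^2+4r})$. These one-sensor values are those of [1, 5], and we claim no novelty for them.

The factor $1/(k/2+1)$ for even $k$ needs much less than a common scale. If every $k_i$ is even, then $A=k/2+1$ and $B=0$, so it is enough that the probes be calibrated in pairs. The same factor is reached by two sensors with odd numbers of probes, since then $A=k/2$ and $B=k/2+1$. In particular, two uncalibrated sensors with one probe each match the rate of binary search. Their $L_n$ are the Jacobsthal numbers $1,1,3,5,11,21,\dots$

With $k$ separate sensors the loss is large. By Theorem 3, reaching length $\delta$ with probability at least $1/2$ takes at least $\log(1/(576\delta))/\log(8\sqrt k)$ rounds, even with randomization. As $\delta\to0$ and then $k\to\infty$, this is twice the number of rounds that suffice with a common scale.

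The loss comes from the nonlinearity of the response curves. Affine curves can be calibrated against each other by letting all sensors probe the same three points, since $f$ differs at two of them. Our hard functions are also very flat near their minimizers, and we make no claim for strongly convex functions of bounded condition number.

Theorem 1 also covers sequential search. If $q$ sensors take turns, with one probe per round, then (1) becomes $L_n=L_{n-1}+L_{n-q-1}$, with $L_0=1$ and $L_j=0$ for $j<0$. The case $q=1$ is Kiefer's Fibonacci search.
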